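# Outliers Limit the Flexibility of Coefficient Choices in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Jiao and Li (2026) showed that a $T$-step diffusion sampler has total variation (TV) error $\widetilde O(k/T)$ on data of intrinsic dimension $k$, even when its coefficients distort the noise level by a small relative amount $\delta$ of either sign. We ask whether this guarantee extends to data in $\mathbb R^d$ of which a fraction $\varepsilon$ is arbitrary. Even with exact scores, the answer depends on the sign of $\delta$. If $\delta>0$, as for DDPM with variance $1-\alpha_t$, a fraction $\exp(-(1-o(1))d\delta^2/4)$ of Gaussian outliers takes over almost the entire output, and the constant $1/4$ is sharp. If $\delta=0$, DDIM fails for every $\varepsilon>0$ in high enough dimension, whereas stochastic samplers keep a dimension-free guarantee. If $\delta$ is slightly negative, deterministic and stochastic samplers alike have error $\widetilde O(k/T)+O(\varepsilon)$, with no assumption on the outliers.

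## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) turn noise into data by repeated evaluation of score functions. The number of evaluations they need is governed by the intrinsic dimension $k$ of the data, which can be far below the ambient dimension $d$ (Li and Yan, 2024, 2025; Liang et al., 2025). With exact scores $s_t^\star$, the samplers in question take the form

$$Y_T\sim\mathcal N(0,v_TI_d),\qquad Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t^\star(Y_t)+\sigma_tZ_t\big),\quad t=T,\dots,2,\tag{1}$$

where the $Z_t$ are independent standard Gaussian vectors.

The first guarantees required the coefficients $(\eta_t,\sigma_t^2)$ to reproduce the noise level of the forward process exactly. Cai, Jiao and Li (2026) relaxed this requirement. They allow a relative deviation $|\delta_t|\le c\log^2T/T$, which covers both variance choices of the original DDPM.

These theorems assume that the whole support of the data is low-dimensional. A few corrupted samples violate that assumption. Since the continuous-time reverse process produces outliers only as often as they occur in the data, one would expect them to cost little after discretization too. This leads to our question:

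> *Which coefficient choices still adapt to low-dimensional structure when a small fraction of the data is arbitrary?*

**Our contribution.** We show that samplers which are interchangeable on clean data behave very differently in the presence of an outlier fraction $\varepsilon$.

| Noise deviation | Samplers | TV error |
|---|---|---|
| $\delta>0$ | deterministic or stochastic | near $1$, already for $\varepsilon=e^{-(1-o(1))d\delta^2/4}$ (Theorem 1) |
| $\delta=0$ | deterministic (DDIM) | at least $1-\varepsilon-o(1)$ as $d\to\infty$ (Theorem 2) |
| $\delta=0$ | stochastic | $\widetilde O(k/T)+O(T\sqrt\varepsilon)$ (Theorem 3) |
| $\delta=-\log^{3/2}T/T$ | deterministic or stochastic | $\widetilde O(k/T)+O(\varepsilon)$ (Theorem 4) |

The first two rows are counterexamples. The last two hold for all outlier distributions in all dimensions. Thus the theory of Cai, Jiao and Li cannot be extended to outliers on the positive side of its range, while the negative side contains samplers that are more robust than DDIM.

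## 2 Preliminaries and problem setup

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ and $\overline\alpha_t=\prod_{i\le t}\alpha_i$. Let $s_t^\star$ be the score of $X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}Z$, where $Z\sim\mathcal N(0,I_d)$. We use the schedule of Cai, Jiao and Li:

$$\overline\alpha_T=T^{-C_0},\qquad \overline\alpha_{t-1}=\overline\alpha_t+h\,\overline\alpha_t(1-\overline\alpha_t),\qquad h=\frac{C_1\log T}{T}.$$

**Effective noise level.** Following the same paper, define

$$\alpha_tv_{t-1}=\Big(1-\frac{\eta_t}{1-\overline\alpha_t}\Big)^2v_t+\sigma_t^2,\qquad \delta_t=\frac{v_t}{1-\overline\alpha_t}-1,\qquad \widehat X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{v_t}Z.$$

That paper starts from $\mathcal N(0,I_d)$ but sets $v_T=1-\overline\alpha_T$. Because $d$ is unrestricted here, we take $v_T$ to be the actual initial variance.

**Update coefficient choices.** Throughout, we assume $|\delta_t|\le1/2$ and

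$$\eta_t^{\mathsf{ddim}}:=\frac{1-\alpha_t}{1+\sqrt{(\alpha_t-\overline\alpha_t)/(1-\overline\alpha_t)}}\le\eta_t\le C_\eta(1-\alpha_t).\tag{2}$$

A sampler is *stochastic* if $\sigma_t^2\ge C_\sigma(1-\alpha_t)$ for all $t$, where $C_\sigma>0$ is a constant.

For any drift coefficients obeying (2), a constant deviation $\delta_t\equiv\delta$ is obtained from

$$v_T=(1+\delta)(1-\overline\alpha_T),\qquad \sigma_t^2=(1+\delta)\Big[\alpha_t-\overline\alpha_t-\Big(1-\frac{\eta_t}{1-\overline\alpha_t}\Big)^2(1-\overline\alpha_t)\Big].\tag{3}$$

At $\delta=0$, the choice $\eta_t=\eta_t^{\mathsf{ddim}}$ gives DDIM, and $\eta_t=1-\alpha_t$ gives DDPM with its smaller variance. Other values of $\delta$ multiply every Gaussian input of these samplers by $\sqrt{1+\delta}$.

**Low-dimensional structure with outliers.** We adopt the contamination model of Huber (1964):

$$p_{\mathsf{data}}=(1-\varepsilon)\mu+\varepsilon\nu,\qquad 0\le\varepsilon\le1/2.$$

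The outlier distribution $\nu$ is arbitrary. The clean distribution $\mu$ satisfies the usual two conditions.

- **Low-dimensionality.** Its support has a $T^{-c_{\mathsf{net}}}$-net of size $N$ with $\log N\le C_{\mathsf{cover}}k\log T$, where $k\ge1$.
- **Bounded support.** Its support lies in the ball of radius $R=T^{c_R}\ge1$ about the origin.

We take $C_0\ge2c_R+7$, $C_1\ge2C_0$ and $c_{\mathsf{net}}\ge C_1+2$, and assume that $T$ is sufficiently large. Implicit constants depend only on the named constants, and never on $d,k,T,\varepsilon,\delta,\mu,\nu$. The sampler always uses the exact scores of $p_{\mathsf{data}}$.

## 3 Results

We begin with samplers that inject too much noise.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Let $T^{-2}\le\delta\le\log^2T/T$ and $d\delta^2\ge C\log T$, where $C$ is a sufficiently large constant depending on $\gamma$.*

*(a) Suppose that $\delta_t\ge\delta$ whenever $\overline\alpha_t\ge T\overline\alpha_T$. Let $\mu$ be any clean distribution and let $\nu=\mathcal N(0,\tau^2I_d)$ with $\tau=TR$. If $\varepsilon\ge\exp(-(1-\gamma)d\delta^2/4)$, then*

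$$\mathbb P\big(\|Y_1\|\ge\tau\sqrt d/2\big)\ge1-1/T,$$

*and both $\mathsf{TV}(\widehat X_1,Y_1)$ and $\mathsf{TV}(X_1,Y_1)$ are at least $1-\varepsilon-2/T$.*

*(b) Suppose that the sampler is stochastic and $\delta_t\le\delta$ for all $t$. Let $\mu$ be the point mass at the origin. If $\varepsilon\le\exp(-(1+\gamma)d\delta^2/4)$, then $\mathsf{TV}(\widehat X_1,Y_1)\lesssim1/T$ for every $\nu$.*

In part (a), nearly every generated sample is as far from the clean data as a typical outlier. Part (b) shows that the constant $1/4$ cannot be improved. The theorem applies to common samplers, as follows.

**Corollary 1.** *Fix $\vartheta\in(0,1]$. Take $v_T=1$, $\eta_t=1-\alpha_t$ and*

$$\sigma_t^2=(1-\alpha_t)\Big[\vartheta+(1-\vartheta)\frac{\alpha_t-\overline\alpha_t}{1-\overline\alpha_t}\Big].$$

*For every clean $\mu$ and every $\varepsilon\in(0,1/2]$, the conclusions of Theorem 1(a) hold once $d\ge CT^2\log(T/\varepsilon)/\log^2T$.*

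Here $\vartheta=1$ is DDPM with $\sigma_t^2=1-\alpha_t$. Smaller values lie in the interval used by improved DDPM (Nichol and Dhariwal, 2021). With a polynomially small outlier fraction, these samplers need at least of order $\sqrt d$ steps, even when $k=1$.

At zero deviation, the outcome depends on whether the sampler injects noise.

**Theorem 2.** *Consider DDIM, and let $\mu$ be the point mass at the origin. For every fixed $T$ and $\varepsilon\in(0,1/2]$, there are finitely supported distributions $\nu_d$ on $\mathbb R^d$ such that*

$$\liminf_{d\to\infty}\mathsf{TV}(X_1,Y_1)\ge1-\varepsilon.$$

**Theorem 3.** *Every stochastic sampler with $\delta_t\equiv0$ satisfies, for all $d$, $\mu$ and $\nu$,*

$$\mathsf{TV}(X_1,Y_1)\lesssim\frac{k\log^3T}{T}+T\sqrt\varepsilon.$$

A small negative deviation gives a stronger guarantee and needs no injected noise.

**Theorem 4.** *Every sampler with $\delta_t\equiv\delta\in[-1/2,-T^{-2}]$ satisfies, for all $d$, $\mu$ and $\nu$,*

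$$\mathsf{TV}(\widehat X_1,Y_1)\lesssim\Big(1+\frac{\log^3T}{T^2\delta^2}\Big)\big(|\delta|k\log T+\varepsilon\big).$$

*In particular, $\delta=-\log^{3/2}T/T$ gives*

$$\mathsf{TV}(\widehat X_1,Y_1)\lesssim\frac{k\log^{5/2}T}{T}+\varepsilon.$$

This choice of $\delta$ does not use $k$, $d$ or $\varepsilon$. For large $T$ it satisfies the bound $|\delta|\le c\log^2T/T$ of Cai, Jiao and Li.

**Why the sign matters.** Suppose that the clean data sit at the origin and that the score is evaluated at noise variance $r$. An outlier at $x$ enters the posterior with weight $\exp(\langle x,y\rangle/r-\|x\|^2/2r)$. If the iterate $y$ has variance $(1+\delta)r$, this weight has mean $\exp(\delta\|x\|^2/2r)$. A positive deviation therefore amplifies distant outliers, and a negative one damps them.

**Outliers cannot be treated as score error.** In the example behind Theorem 2, the difference between the clean and contaminated scores at the first step diverges in probability as $d\to\infty$. Hence Theorem 3 does not follow from a bound on path-space divergence. We prove instead that the resulting displacement, although large, is nearly undetectable after the next noise injection (Lemma 4).

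**Comparison with existing lower bounds.** Li and Yan (2024) and Liang et al. (2025) bound from below the error of one step relative to the forward marginals. Cai, Jiao and Li showed that this obstruction disappears when $X_t$ is replaced by $\widehat X_t$. Theorem 1 concerns the final output and holds for both references. Theorem 2 applies to DDIM, for which those one-step TV lower bounds vanish.

## 4 Other related works

**Adaptation to low-dimensional structures.** Bounds in KL divergence that are linear in $k$ are due to Potaptchik et al. (2024) and Huang et al. (2024). Reeves and Pfister (2025), Aghapour and Bayraktar (2026) and Wainwright (2026) express the discretization error through information-theoretic quantities. Under contamination, the Shannon information between $X_0$ and $X_1$ can be of order $\varepsilon d$ or larger. Our proof of Theorem 4 uses the information of order $1+\delta$ of Gallager (1965) and Sibson (1969), which is insensitive to outliers when $\delta<0$. The closest work on approximate structure is Li, Cai and Wei (2025), who treat targets close in TV to an isotropic Gaussian mixture.

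**Sensitivity to inexact scores.** Xun and Price (2026) prove a query lower bound of order $\sqrt d$, up to logarithms, using adversarial score estimates. Cao et al. (2026) show that Langevin dynamics is not robust to score error. Our counterexamples use exact scores.

## 5 Discussion

We have shown that the sign of the noise deviation decides whether low-dimensional adaptation tolerates outliers, and that DDPM and DDIM differ at the boundary.

Several questions remain open. Theorems 3 and 4 assume exact scores and a constant deviation. We do not claim that the term $T\sqrt\varepsilon$ in Theorem 3 is sharp. Finally, the example in Theorem 2 needs a dimension exponential in a power of $T/\varepsilon$. It rules out a dimension-free guarantee for DDIM, but not one that is polylogarithmic in $d$.

## A Analysis

### A.1 Preliminaries

**Rescaled sampler.** Put

$$y_t=\frac{Y_t}{\sqrt{\overline\alpha_t}},\quad r_t=\frac{1-\overline\alpha_t}{\overline\alpha_t},\quad \overline v_t=(1+\delta_t)r_t,\quad h_t=\frac{1-\alpha_t}{1-\overline\alpha_t},\quad \rho_t=\frac{\eta_t}{1-\overline\alpha_t}.$$

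The schedule gives $r_{t-1}=(1-h_t)r_t$ and $h/(1+h)\le h_t\le h$. Consequently $T^{-2C_1}\le r_1\le1$ and $r_T\ge T^6R^2$. Condition (2) gives $\rho_t(2-\rho_t)\ge h_t$ and $0<\rho_t\le C_\eta h$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. The *posterior at level $r$* under a prior $p$ is proportional to $\varphi_r(y-x)p(\mathrm dx)$. Write $m_t(y)$ for its mean when $r=r_t$ and $p=p_{\mathsf{data}}$. By Tweedie's formula, (1) becomes

$$y_{t-1}=(1-\rho_t)y_t+\rho_tm_t(y_t)+\sqrt{n_t}\,Z_t,\qquad n_t=\overline v_{t-1}-(1-\rho_t)^2\overline v_t,\tag{4}$$

with $y_T\sim\varphi_{\overline v_T}$. Denote this transition kernel by $P_t$.

We have $m_t=(1-w_t)m_t^\mu+w_tm_t^\nu$, where $w_t$ is the posterior probability of the outlier component and $m_t^\mu,m_t^\nu$ are the posterior means under $\mu,\nu$. Set $H=\log N+\log T\lesssim k\log T$.

In Theorems 3 and 4 we may assume that $\nu$ has compact support. Indeed, if we condition $\nu$ on growing balls, the posterior means converge locally uniformly. The outputs then converge almost surely under common noise, and TV is lower semicontinuous under weak convergence.

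**Auxiliary measures.** Fix a compactly supported prior $p$ and $a\in[1/2,1]$, and let $\theta=1/a-1$. Define

$$\pi_v(y)=\Big(\int\varphi_v(y-x)^a\,p(\mathrm dx)\Big)^{1/a}\le(p*\varphi_v)(y).\tag{5}$$

This is the unnormalized output density of Gallager and Sibson. The integrand in (5) is proportional to the posterior at level $r=v/a$. Let $m$ and $\Sigma$ be the mean and covariance of that posterior, let $S=\nabla m=\Sigma/r$, and put

$$M(v)=\int\pi_v,\qquad A(v)=\int\operatorname{tr}S\;\pi_v,\qquad B(v)=\int\|S\|_{\mathsf F}^2\,\pi_v.$$

Consider a sampler with $\delta_t\equiv a-1$ that uses the exact scores of $p$. Its one-step error is

$$e_t=\big\|(\pi_{\overline v_t}P_t-\pi_{\overline v_{t-1}})_+\big\|_1.$$

**Lemma 1.** $e_t\lesssim h(\theta+h)A(\overline v_t)+h^2B(\overline v_t)$.

**Lemma 2.** $vM'(v)=\theta A(v)/2$ *and* $vA'(v)\ge aB(v)-A(v)$.

For $a=1$, Lemma 1 is the change-of-variables estimate of Li and Yan (2025) and Liang et al. (2025), and Lemma 2 is the stochastic localization identity used by Benton et al. (2024). Their extension to $a<1$ is what handles outliers.

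**Lemma 3.**

*(a) If $p=p_{\mathsf{data}}$ and $a\le1-T^{-2}$, then $\sum_te_t\lesssim(1+h^2\theta^{-2}\log T)(\theta H+\varepsilon)$.*

*(b) If $p=\mu$, $a=1$ and $hH\le1$, then $\sum_te_t\lesssim hH$. Moreover, let $X\sim\mu$ and $Y=X+\sqrt rZ$ with $r\ge r_1$. With probability at least $1-T^{-10}$, the posterior average of $\|x-X\|^2$ given $Y$ is at most $CHr$.*

The last lemma bounds the effect of a displacement along the gradient of a convex function. Its conclusion does not depend on the size of that gradient.

**Lemma 4.** *Let $G,W$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $0\le\varrho\le\varrho_0<1$. For a bounded measurable vector field $V$, let $Q_V$ be the law of $\varrho G+V(G)+\sqrt{1-\varrho^2}\,W$.*

*Let $\psi\ge0$ be convex and differentiable, with bounded gradient and $\mathbb Ee^{\psi(G)}\le2$. Then for every measurable vector field $U$ with $\|U\|\le1$ and every measurable scalar function $c$ with $|c|\le\zeta$,*

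$$\mathsf{TV}(Q_{U+c\nabla\psi},Q_U)\le C(\varrho_0)\,\zeta.$$

### A.2 Proof of Theorem 1

**Part (a).** Put $x_t=\tau^2/r_t$ and $g_t=x_t/(1+x_t)$, so that $m_t^\nu(y)=g_ty$. Let $t_*$ be the smallest index with $x_{t_*}\le\delta$. It exists and exceeds $1$, because $x_T\le T^{-4}$ and $x_1\ge1$. For $t\le t_*$ we have $x_t\ge(1-h)\delta$. Hence $r_t\le2T^2\tau^2$, which implies $\overline\alpha_t\ge T\overline\alpha_T$ and so $\delta_t\ge\delta$.

*Step 1: a comparison chain.* Let $\widetilde y_T=y_T$ and $\widetilde y_{t-1}=\lambda_t\widetilde y_t+\sqrt{n_t}Z_t$, where

$$\lambda_t=\begin{cases}1-\rho_t+\rho_tg_tw_t(y_t),&t>t_*,\\ 1-\rho_t+\rho_tg_t,&t\le t_*.\end{cases}$$

Let $V_t$ be the coordinate variance of the Gaussian chain obtained by replacing $\lambda_t$ with $1-\rho_t$ for $t>t_*$. The norm of $b+\sqrt{n_t}Z_t$ is stochastically increasing in $\|b\|$. By induction, $\|\widetilde y_t\|^2$ therefore stochastically dominates $V_t\chi_d^2$. Since $\lambda_t\le1$, it is in turn dominated by $2Tr_T\chi^2_d$. With probability at least $1-1/T$, we thus have for all $t$

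$$dV_t(1-\Delta)\le\|\widetilde y_t\|^2\le T^{O(1)}d,\qquad \Delta=4\sqrt{\log T/d}.\tag{6}$$

*Step 2: its variance.* Put $c'=C_\eta h+\delta$. We claim that for $t\le t_*$,

$$V_t-\overline v_t\ge E_t:=(1-c')\tau^2-\delta r_t.$$

At $t_*$ the left side is zero and $E_{t_*}\le0$. For the induction step, drop the index $t$ and set $b=1+\lambda\in[1,2]$. We have

$$1-\lambda^2=\rho(1-g)b,\qquad \lambda^2-(1-\rho)^2=\rho g(b-\rho),\qquad (1-g)\tau^2=gr.$$

Since $\overline v_t\ge r$, it follows that

$$\begin{aligned}V_{t-1}-\overline v_{t-1}&\ge\lambda^2E_t+\rho g(b-\rho)r\\&=E_t+\rho r\big[g(bc'-\rho-b\delta)+b\delta\big]\\&\ge E_t+\rho(2-\rho)\delta r\ \ge\ E_{t-1}.\end{aligned}$$

This proves the claim. In particular, $V_t\ge(r_t+\tau^2)(1-c'g_t)$ for $t\le t_*$.

*Step 3: the sampler follows the comparison chain.* For $t>t_*$, the difference $y_t-\widetilde y_t$ is multiplied by $\lambda_t$ and then shifted by $\rho_t(1-w_t)m_t^\mu$. Since $\lambda_t+\rho_t(1-w_t)\le1$ and $\|m_t^\mu\|\le R$, we get $\|y_{t_*}-\widetilde y_{t_*}\|\le R$. For $t\le t_*$,

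$$y_{t-1}-\widetilde y_{t-1}=\lambda_t(y_t-\widetilde y_t)+\rho_t(1-w_t)(m_t^\mu-g_ty_t).\tag{7}$$

Work on the event (6), and suppose that $\|y_t-\widetilde y_t\|\le2R$ for some $t\le t_*$. Put $\xi=\gamma/80$ and $D=\sqrt{d(r+\tau^2)}$. We have $g\ge\delta/2$, $\delta\ge T^{-2}$ and $d\delta^2\ge C\log T$. These give

$$c'\le\xi,\qquad \Delta\le\xi g,\qquad \frac RD=\frac{\sqrt g}{T\sqrt d}\le\xi g^2.$$

Hence $\|y_t\|\ge(1-4\xi g)D$. Using $x-\log(1+x)\ge xg/2$, we obtain

$$\begin{aligned}\log\frac{(\nu*\varphi_r)(y_t)}{(\mu*\varphi_r)(y_t)}&\ge\frac{g\|y_t\|^2-2R\|y_t\|}{2r}-\frac d2\log(1+x)\\&\ge\frac d2\big[x(1-10\xi g)-\log(1+x)\big]\\&\ge(1-20\xi)\frac{dxg}4\ \ge\ \Big(1-\frac\gamma2\Big)\frac{d\delta^2}4.\end{aligned}$$

The assumption on $\varepsilon$ now yields $1-w_t\le\exp(-\gamma d\delta^2/8)$. Since $\sqrt d\le T^2\sqrt{d\delta^2}$, the last term of (7) has norm at most $R/T$. By induction, $\|y_t-\widetilde y_t\|\le R+(t_*-t)R/T\le2R$ down to $t=1$.

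It follows that $\|y_1\|\ge0.9\,\tau\sqrt d$, and so $\|Y_1\|\ge\tau\sqrt d/2$. The clean components of $X_1$ and $\widehat X_1$ have norm at most $R+3\sqrt d<\tau\sqrt d/2$ with probability at least $1-1/T$. This proves (a).

**Part (b).** Without outliers, $y_t\sim\varphi_{\overline v_t}$ exactly. It suffices to show that outliers change one step from this law by $O(T^{-2})$ in TV.

Rescale so that $r_t=1$, and let $f=(\nu*\varphi_1)/\varphi_1$. This function is nonnegative and convex, has mean one under $\varphi_1$, and satisfies $\|m_t\|\le2\varepsilon\|\nabla f\|$.

Put $\delta'=(1+\gamma/8)\delta$ and $\varsigma^2=\delta'-\delta_t\gtrsim T^{-2}$. Let $y'=y_t+\varsigma W\sim\varphi_{1+\delta'}$, with $W$ an independent standard Gaussian. Convexity gives $f(y')\ge\varsigma\langle\nabla f(y_t),W\rangle$, so

$$\mathbb P\big(\varepsilon\|\nabla f(y_t)\|\ge T^{-2}\big)\le7\,\mathbb P\big(\varepsilon f(y')\ge\varsigma T^{-2}\big).$$

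By the $\chi^2$ tail bound, with probability at least $1-T^{-2}$,

$$\log\frac{\varphi_{1+\delta'}(y')}{\varphi_1(y')}\le\frac{d\delta'^2}4+O\big(\delta'\sqrt{d\log T}\big)\le\Big(1+\frac\gamma2\Big)\frac{d\delta^2}4.$$

A change of measure and Markov's inequality bound $\mathbb P(\varepsilon f(y')\ge\varsigma T^{-2})$ by $T^{-2}+O(T^3e^{-\gamma d\delta^2/8})=O(T^{-2})$. Thus $\|m_t(y_t)\|\le2T^{-2}$ except with probability $O(T^{-2})$. Since $\rho_t/\sqrt{n_t}\lesssim1$, such a shift costs $O(T^{-2})$ in TV. Summing over $t$ and using $\varepsilon\le1/T$ proves (b). ∎

### A.3 Proof of Theorem 2

The outliers will be sparse vectors near the detection boundary of Ingster (1997) and Donoho and Jin (2004). Let $\phi$ be the standard normal density. Define $\lambda$ by $d\,\mathbb P(\mathcal N(0,1)>\lambda)=1$, so that $d\phi(\lambda)\asymp\lambda$. Set

$$\beta=\frac{2\lambda}3,\qquad q=\lambda^{-1/2}e^{-4\lambda^2/9},\qquad u(z)=qe^{\beta z-\beta^2/2},\qquad \lambda_\pm=\lambda\pm\frac{\log\lambda}{4\lambda}.$$

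Then $u(\lambda)=\lambda^{-1/2}$, $u(\lambda_-)=\lambda^{-2/3}$ and $u(\lambda_+)=\lambda^{-1/3}$. Under $\nu_d$, let the coordinates be independent, equal to $\beta\sqrt{r_T}$ with probability $q$ and to zero otherwise.

Write $z=y_T/\sqrt{r_T}$, which is standard Gaussian. With probability tending to one, $\max_iz_i\in[\lambda_-,\lambda_+]$. The likelihood ratio of the two components at the first step is $f=\prod_i(1-q+u(z_i))$. We have $\mathbb Eu(z_i)=q$ and $dq^2\to0$. Gaussian tail bounds give

$$d\,\mathbb E\big[u(z_i)\mathbf 1_{z_i>\lambda_+}\big]\lesssim\frac{d\,u(\lambda)\phi(\lambda)}{\lambda-\beta}\to0,\qquad d\,\mathbb E\big[u(z_i)^2\mathbf 1_{z_i\le\lambda_+}\big]\lesssim\frac{d\,u(\lambda_+)^2\phi(\lambda_+)}{2\beta-\lambda_+}\to0.$$

Therefore $\sum_i(u(z_i)-q)$ and $\sum_i(u(z_i)-q)^2$ tend to zero in probability. Hence $f\to1$ and $w_T\to\varepsilon$ in probability.

At the index $i$ that maximizes $z_i$, with probability tending to one,

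$$\frac{(m_T(y_T))_i}{\sqrt{r_T}}=\frac{w_T\,\beta\,u(z_i)}{1-q+u(z_i)}\gtrsim\varepsilon\lambda^{1/3}.$$

For DDIM, (4) reads

$$\frac{y_{t-1}}{\sqrt{r_{t-1}}}=\frac{y_t}{\sqrt{r_t}}+\frac{\rho_t}{1-\rho_t}\cdot\frac{m_t(y_t)}{\sqrt{r_t}}.$$

The first step pushes coordinate $i$ above $\lambda_+$. Later steps cannot decrease it, because every $m_t$ has nonnegative coordinates. So $\max_i(y_1)_i/\sqrt{r_1}>\lambda_+$ with probability tending to one. The corresponding event for $X_1$ has probability at most $\varepsilon+o(1)$. ∎

### A.4 Proof of Theorem 3

We may assume that $hH\log T$ is below a small constant, since otherwise the claim is trivial. Let $\mu_t=\mu*\varphi_{r_t}$, and let $P_t^\mu$ be the kernel that uses the scores of $\mu$. The initial error $\mathsf{TV}(\varphi_{r_T},\mu_T)$ is at most $R/\sqrt{r_T}$. By Lemma 3(b), $\sum_t\mathsf{TV}(\mu_tP_t^\mu,\mu_{t-1})\lesssim hH$. The clean and contaminated targets are within TV distance $\varepsilon$. It therefore suffices to prove

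$$\mathsf{TV}(\mu_tP_t,\mu_tP_t^\mu)\lesssim\sqrt\varepsilon+T^{-10}.\tag{8}$$

*Step 1: conditioning.* Rescale so that $r_t=1$. Write the input as $y=X+\sqrt{1-h}\,Z+\sqrt h\,G$, where $X\sim\mu$ and $Z,G$ are independent standard Gaussians. Condition on $(X,Z)$. Define

$$f_\mu(G)=\frac{(\mu*\varphi_1)(y)}{\varphi_1(y-X)},\qquad f_\nu(G)=\frac{(\nu*\varphi_1)(y)}{\varphi_1(y-X)},\qquad f=\frac{\varepsilon f_\nu}{\mathbb E_Gf_\mu},\qquad \zeta^2=\mathbb E_Gf.$$

The function $f$ is a mixture of exponentials of affine functions of $G$, and $\nabla\log f=\sqrt h\,(m_t^\nu-X)$.

Put $r'=1/(1-h)$ and $Y'=X+\sqrt{r'}Z$. Integrating out $G$ gives

$$\zeta^2=\varepsilon\,\frac{(\nu*\varphi_{r'})(Y')}{(\mu*\varphi_{r'})(Y')}.$$

Hence $\mathbb E\zeta^2=\varepsilon$. Also,

$$\frac{f_\mu(G)}{\mathbb E_Gf_\mu}=\int\exp\Big(\sqrt h\langle x-X,G\rangle-\frac h2\|x-X\|^2\Big)\mu(\mathrm dx\mid Y').$$

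By Jensen's inequality, Lemma 3(b) and a Gaussian tail bound, this ratio is at least $1/e$ except with overall probability $O(T^{-10})$.

*Step 2: applying Lemma 4.* Put $\omega^2=(1-\rho_t)^2h+n_t$. After translation and division by $\omega$, the output has law $Q_V$, with

$$\varrho=\frac{(1-\rho_t)\sqrt h}\omega,\qquad V=(1-w_t)U+\frac{\rho_t}{\omega\sqrt h}\,w_t\nabla\log f,\qquad U=\frac{\rho_t}\omega(m_t^\mu-X).$$

The clean output has law $Q_U$. Since the sampler is stochastic, $n_t\gtrsim h$. Thus $\varrho$ is bounded away from one and $\rho_t/\omega\lesssim\sqrt h$. By Lemma 3(b), $\|U\|\le1$ except with overall probability $T^{-10}$.

Suppose that $0<\zeta\le1$; the other cases are trivial. Let $\mathcal G$ be the set of $G$ on which

$$\|U\|\le1,\qquad f_\mu\ge e^{-1}\mathbb E_Gf_\mu,\qquad f\le\zeta.$$

The last condition fails with conditional probability at most $\zeta$. Set both $U$ and $V$ to zero outside $\mathcal G$, at a cost of $2\mathbb P(\mathcal G^{\mathrm c})$ in TV.

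On $\mathcal G$ we have $w_t\le2\varepsilon f_\nu/f_\mu\le6f\le6\zeta$. Dropping the term $w_tU$ therefore costs $O(\zeta)$. The function $\psi=\log(1+f/\zeta)$ is convex and nonnegative, has bounded gradient, and satisfies $\mathbb E_Ge^\psi=1+\zeta\le2$. On $\mathcal G$,

$$w_t\nabla\log f=\frac{w_t(\zeta+f)}f\nabla\psi,\qquad 0\le\frac{w_t(\zeta+f)}f\le12\zeta.$$

Lemma 4 bounds the remaining distance by $O(\zeta)$. Averaging over $(X,Z)$ and using $\mathbb E\zeta\le\sqrt\varepsilon$ proves (8). ∎

### A.5 Proof of Theorem 4

Take $a=1+\delta$ and $p=p_{\mathsf{data}}$, and let $q_t$ be the law of $y_t$. By (5), and because Markov kernels preserve order and mass,

$$\mathsf{TV}(\widehat X_1,Y_1)\le\|(q_1-\pi_{\overline v_1})_+\|_1\le\|(q_T-\pi_{\overline v_T})_+\|_1+\sum_{t=2}^Te_t.$$

For any probability measure $\mu'$ with mean $\overline x$, Jensen's inequality gives

$$\Big(\int\varphi_v(y-x)^a\mu'(\mathrm dx)\Big)^{1/a}\ge\varphi_v(y-\overline x)\exp\Big(-\frac{\operatorname{tr}\operatorname{Cov}(\mu')}{2v}\Big).\tag{9}$$

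Apply (9) to $\mu$, and use $p\ge(1-\varepsilon)\mu$ and $r_T\ge T^6R^2$. This bounds the initial term by $O(\varepsilon+1/T)$. Lemma 3(a) bounds the sum. Since $\theta\asymp|\delta|$ and $1/T\lesssim\theta+h^2/\theta$, the theorem follows. ∎

## B Proof of lemmas and corollaries

### B.1 Proof of Lemma 1

Write $v=\overline v_t$, $\rho=\rho_t$, $\kappa=\rho/(1-\rho)$ and $v^-=(1-\rho)^2v$. Since $v/a=r_t$, the sampler applies $\Phi(y)=(1-\rho)y+\rho m(y)$ and then adds noise. The map $\Phi$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism, with Jacobian $(1-\rho)(I+\kappa S)$.

We have

$$\varphi_{v^-}(\Phi(y)-x)=(1-\rho)^{-d}\varphi_v(y-x)\exp\Big(-\frac{2\kappa\langle y-x,m-x\rangle+\kappa^2\|m-x\|^2}{2v}\Big).$$

Both $\langle y-x,m-x\rangle$ and $\|m-x\|^2$ have posterior mean $\operatorname{tr}\Sigma=v(1+\theta)\operatorname{tr}S$. Jensen's inequality under the posterior gives

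$$\pi_{v^-}(\Phi(y))\ge(1-\rho)^{-d}\pi_v(y)\exp\big(-(\kappa+\kappa^2/2)(1+\theta)\operatorname{tr}S\big).$$

Moreover, $\log\det(I+\kappa S)\ge\kappa\operatorname{tr}S-\kappa^2\|S\|_{\mathsf F}^2/2$. Hence the image of $e^{-\mathcal E}\pi_v$ under $\Phi$ is at most $\pi_{v^-}$, where

$$\mathcal E=(\theta\kappa+\kappa^2)\operatorname{tr}S+\tfrac12\kappa^2\|S\|_{\mathsf F}^2.$$

Minkowski's integral inequality in $L^{1/a}$ gives $\pi_{v^-}*\varphi_n\le\pi_{v^-+n}$. Therefore $(e^{-\mathcal E}\pi_v)P_t\le\pi_{\overline v_{t-1}}$, and so $e_t\le\int\mathcal E\,\pi_v$. ∎

### B.2 Proof of Lemma 2

Since $p$ has compact support, $S$ and its spatial derivatives are bounded and $\pi_v$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

Put $\ell=\log\pi_v$ and $g=\operatorname{tr}S$. Direct differentiation gives

$$\nabla\ell=\frac{m-y}v,\qquad v\nabla^2\ell=S-I,\qquad \partial_v\ell=-\frac d{2v}+\frac{\|y-m\|^2+\operatorname{tr}\Sigma}{2v^2}.$$

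Consequently,

$$\partial_v\pi_v=\frac12\Delta\pi_v+\frac{\theta g}{2v}\pi_v.\tag{10}$$

Integrating (10) proves the first claim.

Next, differentiate $g=d+v\Delta\ell$ and use (10) to obtain

$$\partial_vg=\frac{\|S\|_{\mathsf F}^2-g}v+\frac{1+\theta}2\Delta g+\langle\nabla\ell,\nabla g\rangle.$$

Because $\int(\Delta g+\langle\nabla\ell,\nabla g\rangle)\pi_v=0$, it follows that

$$vA'=B-A+\frac\theta2\int(v\Delta g+g^2)\pi_v.$$

The Laplacian of $\operatorname{tr}\Sigma$ is a contraction of the fourth posterior cumulant:

$$r^2\Delta\operatorname{tr}\Sigma=\operatorname{Var}\big(\|x-m\|^2\big)-2\|\Sigma\|_{\mathsf F}^2.$$

Hence $v\Delta g\ge-2a\|S\|_{\mathsf F}^2$. The second claim follows from $1-\theta a=a$. ∎

### B.3 Proof of Lemma 3

Partition the support of $\mu$ into at most $N$ cells, each of squared diameter at most $T^{-3}\overline v_1$. Put $J=\int_{\overline v_1}^\infty A\,\mathrm d\log v$.

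*Step 1: bounding $J$.* In case (a), apply (9) to each cell $\mathcal B$. Superadditivity of $u\mapsto u^{1/a}$ gives

$$M(\overline v_1)\ge(1-\varepsilon)^{1/a}(1-T^{-3})\sum_{\mathcal B}\mu(\mathcal B)^{1+\theta}\ge(1-2\varepsilon)(1-T^{-3})N^{-\theta}.$$

By Lemma 2 and $M\le1$, we get $J\le2(1-M(\overline v_1))/\theta\lesssim H+\varepsilon/\theta$.

For both cases, define $i(x,y)=\log(\varphi_v(y-x)/\pi_v(y))$. In case (b), let $Y=X+\sqrt vZ$ with $X\sim\mu$ and $v\ge\overline v_1$. Restrict the integral defining $\pi_v$ to the cell $\mathcal B$ containing $X$, whose mean we call $\overline x$. Jensen's inequality gives

$$i(X,Y)\le\log\frac1{\mu(\mathcal B)}+1+\frac{\langle X-\overline x,Z\rangle}{\sqrt v}.$$

Hence, for $u\ge0$,

$$\mathbb P\big(i(X,Y)>\log N+1+2u\big)\le e^{-u}+e^{-u^2/2}.\tag{11}$$

The I-MMSE formula (Guo et al., 2005) states that the derivative of the mutual information $\mathbb E\,i(X,Y)$ with respect to $1/v$ equals $\mathbb E\operatorname{tr}\Sigma/2$. Thus $J=2\,\mathbb E\,i(X,Y)$ at $v=\overline v_1$, and (11) gives $J\lesssim H$.

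*Step 2: tails of posterior samples.* Let $\Pi$ be the subprobability measure under which $y$ has density $\pi_v$ and $x_1,\dots,x_5$ are conditionally independent posterior samples. Put $i_j=i(x_j,y)$ and

$$\Xi=1+\sum_j|i_j|+\sum_{j<l}\|x_j-x_l\|^2/v.$$

The posterior is $e^{a\,i(x,y)}p(\mathrm dx)$. Also $\int\sqrt{\varphi_v(y-x_1)\varphi_v(y-x_2)}\,\mathrm dy=e^{-\|x_1-x_2\|^2/8v}$. Therefore

$$\int e^{(1-a)i_1}\mathrm d\Pi=1,\qquad \int e^{-ai_1}\mathrm d\Pi\le1,\qquad \int e^{\|x_1-x_2\|^2/8v-(a-1/2)(i_1+i_2)}\mathrm d\Pi=1.$$

In case (a), Markov's inequality gives $\Pi(\Xi>u)\lesssim e^{-c\theta u}$. In case (b), we use (11) in place of the first identity and get $\Pi(\Xi>CH+u)\lesssim e^{-cu}$. The latter gives $\mathbb E\exp(c'(\|x_1-x_2\|^2/v-CH))\lesssim1$ for a constant $c'>0$. Jensen's and Markov's inequalities then prove the last assertion of (b).

In both cases,

$$\int\Xi^3\mathbf 1_{\Xi>\Lambda}\,\mathrm d\Pi\le T^{-10},\qquad \Lambda=\begin{cases}C\theta^{-1}\log T&\text{in case (a)},\\ CH&\text{in case (b)}.\end{cases}\tag{12}$$

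*Step 3: regularity of $B$.* We have $B=\int b\,\mathrm d\Pi$, where

$$b=\frac{a^2\langle x_1-x_2,x_3-x_4\rangle^2}{4v^2}\in[0,\Xi^2].$$

Substitute $y=x_1+\sqrt vz$. Then $(x_1,\dots,x_4,z)$ has density $\exp(a\sum_{j\le4}i_j-i_1)$ with respect to $p^{\otimes4}\otimes\mathcal N(0,I_d)$, a measure that does not depend on $v$.

Put $u_j=(x_j-x_1)/\sqrt v$ and $\omega_j=i_j-i_1=\langle u_j,z\rangle-\|u_j\|^2/2$. At fixed $z$ and $x_j$,

$$v\partial_v\omega_j=-\omega_j/2+\|u_j\|^2/4,\qquad v\partial_vb=-2b,$$

and $v\partial_vi_1$ is minus the posterior average of $v\partial_v\omega_5$. Together with (12), this gives

$$|vB'(v)|\lesssim\int b\,\Xi\,\mathrm d\Pi\le\Lambda B(v)+T^{-10}.\tag{13}$$

*Step 4: summation.* The points $\log\overline v_t$ are at least $h/2$ apart. By Lemma 2, $vA(v)$ is nondecreasing, so $h\sum_tA(\overline v_t)\lesssim J$. Since $A(v)\to0$ as $v\to\infty$, Lemma 2 also gives $\int_{\overline v_1}^\infty B\,\mathrm d\log v\le2J$.

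Apply Grönwall's inequality to (13) on the disjoint intervals of length $\min\{h/2,1/\Lambda\}$ that start at the points $\log\overline v_t$. This yields $h\sum_tB(\overline v_t)\lesssim(1+h\Lambda)J+T^{-9}$. By Lemma 1,

$$\sum_te_t\lesssim(\theta+h+h^2\Lambda)J+T^{-9}.$$

Substituting the bounds on $J$ and $\Lambda$ proves both parts. In case (a) we also use $h\le\theta+h^2/\theta$. ∎

### B.4 Proof of Lemma 4

Let $(G,G')$ be standard Gaussian vectors with cross-covariance $\varrho I_d$. For a function $V$, write $V=V(G)$ and $V'=V(G')$. Put $K(x,x')=\exp(\langle x,x'\rangle/(1-\varrho))$. All $L^2$ norms refer to the standard Gaussian measure.

*Step 1: a second-moment bound.* We claim that for bounded fields $V,U$ and every $g\in L^2$,

$$|Q_Vg|^2\le\|g\|_2^2\;\mathbb EK(V,V'),\tag{14}$$

$$|Q_Vg-Q_Ug|^2\le\|g\|_2^2\;\mathbb E\big[K(V,V')-K(V,U')-K(U,V')+K(U,U')\big].\tag{15}$$

For $\varrho=0$, this is the familiar $\chi^2$ formula for Gaussian mixtures.

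Since the fields are bounded, $Q_V$ and $Q_U$ have densities in $L^2$. It therefore suffices to treat polynomials $g$. Let $\mathsf P_\varrho$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component $g_j$ of degree $j$ by $\varrho^j$. Taylor's formula and self-adjointness give

$$Q_Vg=\sum_n\frac1{n!}\mathbb E\big\langle\mathsf P_\varrho\nabla^ng,V^{\otimes n}\big\rangle=\sum_n\frac1{n!}\mathbb E\big\langle\mathsf P_{\sqrt\varrho}\nabla^ng,\mathsf P_{\sqrt\varrho}(V^{\otimes n})\big\rangle.$$

Because $\|\nabla^ng_j\|_2^2=\frac{j!}{(j-n)!}\|g_j\|_2^2$, we have

$$\sum_n\frac{(1-\varrho)^n}{n!}\big\|\mathsf P_{\sqrt\varrho}\nabla^ng\big\|_2^2=\sum_j\|g_j\|_2^2\sum_{n\le j}\binom jn(1-\varrho)^n\varrho^{j-n}=\|g\|_2^2.$$

Also $\|\mathsf P_{\sqrt\varrho}(V^{\otimes n})\|_2^2=\mathbb E\langle V,V'\rangle^n$. The Cauchy–Schwarz inequality proves (14). Replacing $V^{\otimes n}$ by $V^{\otimes n}-U^{\otimes n}$ proves (15).

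*Step 2: using convexity.* Put $D=\nabla\psi$. Since $\psi$ is convex and nonnegative, $\langle D,V'\rangle\le\psi(G+V')$. The vector $G+V'$ has law $Q_V$. Applying (14) to $g=e^{\psi/2}$ gives

$$\mathbb Ee^{\langle D,V'\rangle/2}\le\sqrt{2\,\mathbb EK(V,V')}.\tag{16}$$

Take $V=(1-\varrho)D/2$. Both expectations in (16) then equal $\mathbb Ee^{(1-\varrho)\langle D,D'\rangle/4}$. This number is finite, so it is at most $2$. Taking next $V=-(1-\varrho)D/2$ and $V=\pm U$, we conclude that

$$\mathbb Ee^{(1-\varrho)|\langle D,D'\rangle|/4}\le4,\qquad \mathbb Ee^{|\langle D,U'\rangle|/2}\le C(\varrho_0).\tag{17}$$

*Step 3: conclusion.* Apply (15) with $V=U+cD$. The bracket equals

$$K(U,U')\big[(e^{x}-1)(e^{y}-1)+e^{x+y}(e^{z}-1)\big],$$

where

$$x=\frac{c\langle D,U'\rangle}{1-\varrho},\qquad y=\frac{c'\langle U,D'\rangle}{1-\varrho},\qquad z=\frac{cc'\langle D,D'\rangle}{1-\varrho}.$$

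If $\zeta$ is below a small constant depending on $\varrho_0$, then (17) and Hölder's inequality bound its expectation by $C(\varrho_0)\zeta^2$. Taking $g$ to be an indicator function proves the lemma. For larger $\zeta$ the claim is trivial. ∎

### B.5 Proof of Corollary 1

Here $\rho_t=h_t$ and $n_t=r_th_t(1-(1-\vartheta)h_t)$. Therefore

$$\delta_T=\frac1{r_T},\qquad \delta_{t-1}=(1-h_t)\delta_t+h_t\cdot\frac{\vartheta h_t}{1-h_t}.$$

We have $h\le h_t/(1-h_t)\le h/(1-h)$ and $\prod_{j>t}(1-h_j)=r_t/r_T$. It follows that

$$\vartheta h\Big(1-\frac{r_t}{r_T}\Big)\le\delta_t\le\frac{\vartheta h}{1-h}.$$

If $\overline\alpha_t\ge T\overline\alpha_T$, then $r_t\le r_T/T$, and so $\delta_t\ge\vartheta h/2$. Apply Theorem 1(a) with $\delta=\vartheta h/2$ and $\gamma=1/2$. ∎
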